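# Sublinear Approximation for Evaluating Read-Once Formulas of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of evaluating a known read-once formula (AND–OR tree) on $n$ independent random bits, where each bit has a query cost and the aim is to minimize the expected total cost. To our knowledge, the best approximation ratio previously known in polynomial time was $n$, attained by querying in order of increasing cost. For every fixed $\epsilon>0$, we give a randomized polynomial-time strategy that never errs and has ratio $O(n^{2/3+\epsilon})$, for arbitrary depth, costs and probabilities. With unit costs, we also evaluate the formula using $O(n^\epsilon\,\mathrm{OPT}^3)$ queries with probability $0.99$. Both results extend to read-once formulas over any fixed finite alphabet. The strategy learns cheaply how expensive each recursive call would be, and then makes only the calls that it expects to need.

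## 1 Introduction

A classifier is often applied to examples whose attributes must be purchased one at a time. Choosing which attribute to buy next is the evaluation problem underlying learning with attribute costs [18]. When the attributes are independent, it is known as *stochastic Boolean function evaluation* [9].

Read-once formulas are among the oldest cases of this problem, having been studied since the 1970s (see [11]). Two typical applications are as follows:

- In cost-sensitive classification, a diagnosis is a nested combination of alternative and jointly required findings, and each finding requires a paid test.
- In network testing, we inspect unreliable links to decide whether two terminals are connected. Series-parallel networks correspond exactly to read-once formulas.

Whether a good adaptive strategy can be computed efficiently is a long-standing open problem. Hellerstein et al. [12] ask for a constant or logarithmic approximation ratio, and we are not aware of any earlier ratio $o(n)$ that holds for all read-once formulas. We show that the linear ratio can be improved by a polynomial factor, with no restriction on the instance. We do not reach a logarithmic ratio.

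### 1.1 Related Work

Optimal strategies are known for depth-two formulas [5, 10] and for balanced trees with identical leaves [21]. Greiner et al. [10] give an exact algorithm that is exponential in the number of parents of leaves. They also show that the best depth-first strategy can lose a factor $n^{1-o(1)}$.

Querying by increasing cost has ratio $n$ for every function [18]. The submodular cover method [9] gives logarithmic ratios for several classes. Its guarantee is logarithmic in a "goal value," which can be exponential for read-once formulas [1]. Charikar et al. [8] compete with the cheapest certificate of each input, but that ratio can be linear even for a single OR gate. Recent work includes a constant ratio for partition matroid basis testing [13], and exact algorithms and hardness for unrestricted formulas [23].

Happach et al. [11] approximate the best *non-adaptive* order within a constant in pseudo-polynomial time. This does not help against adaptive strategies, since the adaptivity gap exceeds $n^{1-\epsilon}$ [12].

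The closest techniques come from decision tree learning. Blanc, Lange and Tan [3] analyze an influence-based query strategy that may err on a small fraction of inputs. Splitting on *noisy* influences, with noise stability as the potential function, appears in [2, 4, 17], and [2, 4] combine it with the inequality of O'Donnell, Saks, Schramm and Servedio [20]. Our probing step adapts this method, and our cubic exponent has the same origin as the one in [4].

Those results predict a function's value, whereas we must certify it. We bridge this gap by applying the method to the *cost of a recursive certification algorithm*. Judging options by simulating a simpler algorithm is familiar from rollout methods [7, 22].

### 1.2 Contributions and Paper Structure

- Section 2 defines the problem and explains why two natural approaches lose a linear factor.
- Section 3 gives a recursive search algorithm and bounds the cube root of its cost against every decision tree (Theorem 1). This yields the cubic guarantee for unit costs (Corollary 1).
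- Section 4 derives the ratio $O(n^{2/3+\epsilon})$ for arbitrary costs (Theorem 2).
- Section 5 discusses the exponent and the limitations of the results.

All proofs are in the appendices.

## 2 Problem Setup

The input $x\in\{0,1\}^n$ has independent coordinates with $\mathbb P[x_j=1]=p_j$. Querying $x_j$ reveals it at cost $c_j$.

A partial assignment $\sigma$ **certifies** a Boolean function $g$ if $g=1$ on every completion of $\sigma$. Variables not assigned by $\sigma$ are *free*. We write $h_\sigma$ for the restriction of a function $h$, and $\mathbb E_\sigma$ for expectation given $\sigma$.

A strategy **evaluates** $f$ if it stops only once its answers certify $f$ or $1-f$. Let $\mathrm{OPT}$ be the minimum expected cost of such a strategy. This minimum is attained by a deterministic decision tree.

A **read-once formula of width $w$** is a binary tree whose leaves are distinct variables. Each internal node applies a table $\Sigma\times\Sigma\to\Sigma$, where $\Sigma=\{0,\dots,w-1\}$, and the root outputs a bit.

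Ordinary read-once formulas, with AND, OR and parity gates of any fan-in and with negations, have width $2$ after their gates are split into binary ones. Constant width also covers arbitrary gates of bounded fan-in, and ordered read-once branching programs of bounded width.

### 2.1 Assumptions

**Assumption 1.** The function $f$ is non-constant and is given as a read-once formula of fixed width $w$ on $n\ge2$ variables. The numbers $p_j\in(0,1)$ and $c_j>0$ are known rationals.

Our algorithms choose their queries online and may flip coins of rational bias. Running time means the total computation on one input.

The next assumption is made in Section 3 and removed in Section 4.

**Assumption 2.** Every free variable has cost in $[1,n+1]$.

### 2.2 Failure of Naive Approaches

For a real function $h$, define the influence
$$
\mathrm{Inf}_j(h)=\tfrac12\,\mathbb E\big[(h(x)-h(x^{(j)}))^2\big],
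$$
where $x^{(j)}$ is $x$ with coordinate $j$ resampled.

One natural rule queries the variable with the largest influence on the current restriction of $f$. Consider unit costs and
$$
f=(y_1\wedge y_2)\vee(z_1\wedge\dots\wedge z_k),\qquad \mathbb P[y_i=0]=1/k,\quad \mathbb P[z_j=0]=10^{-j},
$$
with $k\ge 2$. Reading $y_1,y_2$ first shows that $\mathrm{OPT}\le4$.

Suppose that $z_1,\dots,z_{j-1}$ have been found to be $1$. Then $z_j$ has influence at least $\frac43\cdot10^{-j}/k$, later $z$'s have less, and each $y_i$ has at most $\frac{10}9\cdot10^{-j}/k$. The rule therefore reads all of the $z$'s with probability at least $8/9$. Influence on $f$ does not tell us which certificate is cheap.

A second approach cuts the formula into about $m$ pieces and interleaves recursive strategies for all of them. The resulting guarantee loses a factor $m$ at each of $\log_m n$ levels, which again gives $n$.

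Our algorithm also inspects all the pieces. However, it does so without running the recursive strategies on the true input, and so it pays the factor $m$ only once.

### 2.3 Auxiliary Results

For $\tau\in(0,1)$, let $\mathsf N_\tau h(x)=\mathbb E[h(x')\mid x]$, where $x'$ resamples each coordinate independently with probability $\tau$. In $\mathsf N_\tau h_\sigma$, only the free coordinates are resampled.

We use two known facts, whose short proofs are recalled in Appendix D.

**Lemma 1** (Two-Function OSSS Inequality [20]). *Let $T$ be a decision tree, and let $G$ be an event determined by the leaf that $T$ reaches. For every real function $h$,*
$$
|\mathrm{Cov}(\mathbf 1_G,h)|\le\sum_j\mathbb P[T\text{ queries }j]\sqrt{2\,\mathrm{Inf}_j(h)}.
$$

**Lemma 2** (Stability Increment [2, 4, 17]). *Let $\varphi$ take values in $[0,1]$, and put $\Phi(\sigma)=\mathbb E_\sigma[(\mathsf N_\tau\varphi_\sigma)^2]\in[0,1]$. If $\sigma'$ results from querying a free variable $j$, then*
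$$
\mathbb E_\sigma[\Phi(\sigma')]\ge\Phi(\sigma)+2\tau\,\mathrm{Inf}_j(\mathsf N_\tau\varphi_\sigma).
$$

## 3 Recursive Search

A **fragment** is a subtree of the formula in which at most one lower subtree has been replaced by a *hole*. On input $x$, its *value* is the map $\Sigma\to\Sigma$ that takes the symbol placed in the hole to the symbol at the fragment's root. This map is constant if there is no hole.

A **goal** is a Boolean function of the form "the value of fragment $F$ lies in $Y$," where $Y\subseteq\Sigma^\Sigma$. Its variables are those of $F$, and its *size* is their number. Both $f$ and $1-f$ are goals. Whether $\sigma$ certifies a goal can be checked by computing the attainable values bottom-up.

Fix an integer $2\le m\le n$, and define
$$
\kappa=2^{w^w},\qquad R=6\kappa m,\qquad a=(8R)^{1/3},\qquad N=8\lceil\log_2n\rceil .
$$

**Lemma 3** (Decomposition). *Let $g$ be a goal of size at most $m^\ell$, with $\ell\ge1$. In polynomial time, we can construct subgoals $g_1,\dots,g_r$ on variables of $g$, with $r\le R$, and an implicit family of subsets of $[r]$, called groups, such that:*

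1. *Each subgoal has size at most $m^{\ell-1}$, and each variable belongs to at most $\kappa$ subgoals.*
2. *A partial assignment certifies $g$ if and only if it certifies every member of some group.*
3. *Given weights on the subgoals, we can find a group of minimum total weight, or report that there is no group, in polynomial time.*

We now define $\mathrm{Search}_\ell(g,\sigma)$ for goals of size at most $m^\ell$. It starts from the known values $\sigma$, queries only variables of $g$, and ends with a certificate whenever $g(x)=1$. We measure a run by its **score**
$$
Z=\begin{cases}(\text{total cost of the variables it queries})^{1/3},&g(x)=1,\\ \infty,&g(x)=0.\end{cases}
$$

At level $0$, the goal has at most one variable. The algorithm stops if $\sigma$ certifies $g$, and otherwise queries that variable if it is free. Higher levels are given in Algorithm 1, in which every answer is added to $\sigma$.

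---

**Algorithm 1: $\mathrm{Search}_\ell(g,\sigma)$, for $\ell\ge1$**

Decompose $g$ by Lemma 3 and set $\tau=1/2$. Perform at most $N$ rounds of the following steps.

1. **Set up.** If $\sigma$ certifies $g$, stop. Put $s=a/\tau$ and $B=s^3=8R/\tau^3$. If $s\ge n$, leave the loop. Otherwise, set $\sigma_0=\sigma$. With $Z_i$ denoting the score of $\mathrm{Search}_{\ell-1}(g_i,\sigma_0)$, define
$$
\varphi_i(x)=\mathbb E\big[\min\{Z_i/s,1\}\,\big|\,x\big].
$$

2. **Probe.** Repeat the following:
   - Estimate $\mathrm{Inf}_j(\mathsf N_\tau(\varphi_i)_\sigma)$ to within $\tau^2/4$, for all $i$ and all free variables $j$ of $g$.
   - If no estimate exceeds its threshold $\frac34\tau^2c_j$, go to step 3.
   - Otherwise, take a variable $j$ with such an estimate. If querying it would take this round's probing cost above $B$, end the round with a *retry*. If not, query it.

3. **Select.** Estimate each weight $v_i=\mathbb E_\sigma[\varphi_i]$ to within $1/(16R)$, and find a group $I$ of minimum estimated weight. If there is no group, or this weight exceeds $3/16$, halve $\tau$ and end the round with an *escalation*.

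4. **Execute.** Run $\mathrm{Search}_{\ell-1}(g_i,\sigma_0)$ on the true input for each $i\in I$, using fresh coins. Halt before the sum of their costs exceeds $B$. If $g$ is now certified, stop. Otherwise, end the round with a *retry*.

After the loop, if $g$ is not certified, query all of its remaining variables.

---

The estimates come from simulating the lower-level searches on artificial inputs, so they incur no query cost. We take enough samples that all estimates in a round meet their tolerances with probability at least $1-\zeta$, where $\zeta=1/(8n)$.

The calls in step 4 start from $\sigma_0$ rather than $\sigma$. If one of them asks for a variable that has been read since $\sigma_0$, it receives the stored answer and counts that variable in its own cost. Thus $\varphi_i$ describes exactly the call being made.

For a decision tree $T$, let $c_g(T)$ be the random cost of its queries to variables of $g$. We use the convention $0\cdot\infty=0$.

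**Theorem 1** (Upper Bound for Recursive Search). *Suppose that Assumptions 1 and 2 hold. Let $g$ be a goal of size at most $m^\ell$, let $\sigma$ be a partial assignment, and let $T$ be any decision tree on the free variables. Let $G$ be the event that $\sigma$ and the answers of $T$ together certify $g$. Then the score of $\mathrm{Search}_\ell(g,\sigma)$ satisfies*
$$
\mathbb E_\sigma[\mathbf 1_GZ]\le\Lambda_\ell\,\mathbb E_\sigma[c_g(T)],\qquad \Lambda_\ell=a\,(36\kappa N^2)^\ell. \tag{1}
$$
*The running time is $n^{O(\ell+1)}$ times a polynomial in the input length.*

The proof is in Appendix B. Its main step shows that, after probing, the subgoals certified by $T$ have small expected total weight. On $G$ they contain a group, so the algorithm is unlikely to escalate on $G$ once $s$ is large.

For fixed $\ell$, we have $\Lambda_\ell=O(m^{1/3}\log^{2\ell}n)$, where the exponent of $m$ does not grow with $\ell$. This gives the following consequence.

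**Corollary 1** (Unit Costs). *Suppose that Assumption 1 holds with unit costs, and fix $\epsilon>0$. There is a randomized polynomial-time strategy that always evaluates $f$ and, for every $\gamma\in(0,1)$, makes*
$$
O\big(n^\epsilon(\mathrm{OPT}/\gamma)^3\big)
$$
*queries with probability at least $1-\gamma$.*

## 4 Arbitrary Costs

To remove Assumption 2, we work in phases with a growing unit of cost. Variables cheaper than one unit are read outright, and the others are left to the recursive search. Let $c_{\min}$ be the smallest cost, fix $\ell\ge1$, and put $m=\lceil n^{1/\ell}\rceil$.

---

**Algorithm 2: Evaluation with arbitrary costs**

Set $u=c_{\min}/n$. Repeat until $f$ or $1-f$ is certified:

1. Query every free variable with $c_j\le u$. Let $\sigma$ be the resulting partial assignment.
2. Give the free variables the costs $c'_j=\min\{c_j/u,\,n+1\}$. With these costs, run $\mathrm{Search}_\ell(f,\sigma)$ and $\mathrm{Search}_\ell(1-f,\sigma)$, halting each before its $c'$-cost exceeds $n$.
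3. Double $u$.

---

**Theorem 2** (Sublinear Approximation Ratio). *Under Assumption 1, Algorithm 2 always evaluates $f$, and its expected cost is at most*
$$
198\,\Lambda_\ell\,n^{2/3}\cdot\mathrm{OPT}.
$$
*In particular, for every fixed $\epsilon>0$, taking $\ell=\lceil1/\epsilon\rceil$ gives a randomized polynomial-time $O(n^{2/3+\epsilon})$-approximation.*

The proof is in Appendix C. It combines Theorem 1 with a standard doubling argument for stochastic covering, as in [16].

## 5 Discussion

**Origin of the exponent.** Suppose that the competing tree makes $k$ unit-cost queries. Noise of rate about $1/k$ rarely changes its run. Lemma 1 then requires influences below about $1/k^2$, and by Lemma 2, reaching that state takes about $k^3$ queries. The ratio is therefore about $\min\{k^3,n\}/k$, which is largest at $k=n^{1/3}$. We do not claim that $2/3$ is the best possible exponent.

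**Role of the read-once structure.** The structure enters only through Lemma 3 and the test for certification. In particular, each variable lies in boundedly many subgoals, so the competing tree's cost is counted boundedly many times per level. For a general DNF formula, all subgoals may share the same variables, and our argument does not apply.

**Running time.** The nested simulations take time $n^{O(1/\epsilon)}$, so the algorithm is not intended to be practical. If quasi-polynomial time is allowed, choosing $\ell$ of order $\sqrt{\log n/\log\log n}$ replaces $n^\epsilon$ by $\exp(O(\sqrt{\log n\log\log n}))$ in Corollary 1 and Theorem 2.

## 6 Conclusion

Every read-once formula can be evaluated in randomized polynomial time, without error, at expected cost $O(n^{2/3+\epsilon})$ times the optimum. Our results leave the following questions unanswered:

- Is a ratio $n^\epsilon$ achievable at unrestricted depth?
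- With unit costs, can a polynomial-time strategy use $\mathrm{poly}(\mathrm{OPT},\log n)$ queries with high probability?
- Can the method be extended to monotone DNF formulas, or to connectivity in general graphs?

## Appendix A: Proof of Lemma 3 (Decomposition)

We use a standard tree partition, in the style of formula balancing [6]. Let $g$ be given by a fragment $F$ and a set $Y$, and put $t=m^{\ell-1}$. If $F$ has at most $t$ variables, take $g$ as the only subgoal and as the only member of the only group.

**Cutting the fragment.** Otherwise, call a node *heavy* if it is the hole, is an ancestor of the hole, or has more than $t$ variables below it. Call the other nodes *light*. The heavy nodes form a subtree containing the root.

There are at most $m$ minimal heavy nodes, namely the hole and fewer than $m$ nodes with disjoint sets of more than $t$ variables. Hence at most $m-1$ nodes have two heavy children. The remaining heavy nodes have one heavy and one light child, and they form fewer than $2m$ maximal chains.

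Cut each chain greedily into segments whose attached light subtrees contain at most $t$ variables in total. Two consecutive segments together contain more than $t$ variables, so a chain with $b$ attached variables gives at most $2b/t+1$ segments. There are thus at most $4m$ segments. Each segment, with its light subtrees, is a fragment with one hole.

Each minimal heavy node other than the hole has two light children, and their subtrees give at most $2m$ further fragments. Altogether we have fragments $F_1,\dots,F_q$, with $q\le6m$. They partition the variables of $F$, and each has at most $t$ variables. Their values determine the value of $F$.

**Subgoals and groups.** Create the subgoal "the value of $F_i$ lies in $Y_i$" for every $i$ and every nonempty $Y_i\subseteq\Sigma^\Sigma$. If $F_i$ has no hole, allow only sets of constant maps. This gives property 1.

A group consists of one subgoal for each $F_i$, chosen so that every tuple in $Y_1\times\dots\times Y_q$ gives $F$ a value in $Y$. Certifying all members of a group clearly certifies $g$.

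Conversely, suppose that $\sigma$ certifies $g$, and let $Y_i$ be the set of values that $F_i$ takes on completions of $\sigma$. The fragments have disjoint variables, so every tuple in $Y_1\times\dots\times Y_q$ occurs on some completion. These sets therefore form a group, and $\sigma$ certifies its members. This gives property 2.

**Minimum weight.** Contract each $F_i$ to a single node. Once the sets $Y_i$ are chosen, each node of the contracted tree has a set of attainable maps from the symbol in the hole of $F$ to the symbol at that node.

This set is determined by the corresponding sets of its children, together with the node's table or its chosen $Y_i$. It has at most $\kappa$ possibilities. Bottom-up dynamic programming finds the least weight producing each possibility. At the root, we take the best one contained in $Y$. This gives property 3. ∎

## Appendix B: Proof of Theorem 1 (Upper Bound for Recursive Search)

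We use induction on $\ell$. For $\ell=0$, on $G$ either $\sigma$ already certifies $g$ and $Z=0$, or $T$ queries the single variable $j$ and $Z=c_j^{1/3}\le c_j$. Since $\Lambda_0=a\ge1$, the claim holds.

Now let $\ell\ge1$ and write $\Lambda=\Lambda_{\ell-1}$. All probabilities below are conditional on the initial partial assignment.

The search does not depend on variables outside $g$. By conditioning on those variables, we may assume that $T$ queries only variables of $g$. If $g$ is certified initially, then $Z=0$. If it is not, and $T$ makes no query, then $G$ is empty. We may therefore assume that
$$
C:=c_g(T)\ge1\quad\text{on every input}. \tag{2}
$$

Throughout, we use the fact that, given the algorithm's history of coins and answers, the unread variables retain their product distribution.

### B.1 Retries

**Lemma 4.** *Given any history at the start of a round, the round ends in a retry with probability at most $1/2$.*

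*Proof.* Consider probing without its cost limit, but stopped as soon as an estimate misses its tolerance. Whenever this process queries $j$, some $i$ satisfies
$$
\mathrm{Inf}_j(\mathsf N_\tau(\varphi_i)_\sigma)\ge\tfrac34\tau^2c_j-\tfrac14\tau^2\ge\tfrac12\tau^2c_j .
$$
By Lemma 2, the query raises the potential $\sum_i\mathbb E_\sigma[(\mathsf N_\tau(\varphi_i)_\sigma)^2]$ by at least $\tau^3c_j$ in conditional expectation. The potential lies in $[0,R]$, so the process has expected cost at most $R/\tau^3=B/8$. By Markov's inequality, the probability that the estimates are accurate and probing causes a retry is at most $1/8$.

Next, condition on reaching step 4 with accurate estimates. Then
$$
\sum_{i\in I}v_i\le\tfrac3{16}+\tfrac1{16}=\tfrac14 .
$$
Let $Z_i$ be the scores that the calls would have without the cost limit, and put $X=\sum_{i\in I}\min\{Z_i/s,1\}$. Its conditional mean is $\sum_{i\in I}v_i$, so $X\ge1$ with probability at most $1/4$.

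If $X<1$, then all these scores are finite, and the calls have total cost
$$
\sum_{i\in I}Z_i^3\le\Big(\sum_{i\in I}Z_i\Big)^3<s^3=B.
$$
All the calls therefore finish and certify their subgoals. By Lemma 3, they certify $g$.

The total retry probability is at most $\zeta+\frac18+\frac14\le\frac12$. ∎

### B.2 Escalations

**Lemma 5.** *Let $H$ be the history at the start of a round that reaches step 2 with parameter $s$. Then*
$$
s\,\mathbb P[G\text{ and escalation}\mid H]\le1+8\kappa(\Lambda+3a)\,\mathbb E[C\mid H].
$$

*Proof.* Let $T_0$ be $T$ restricted to $\sigma_0$, so that queries with known answers are skipped. Let $G_i$ be the event that $\sigma_0$ and the answers of $T_0$ certify $g_i$, and put $C_i=c_{g_i}(T_0)$. By Lemma 3,
$$
\sum_iC_i\le\kappa C,\qquad\text{and on }G\text{ the set }\{i:G_i\text{ holds}\}\text{ contains a group}. \tag{3}
$$

Let $A$ be the event that the round reaches step 3 with all probing estimates accurate. Condition on the history at that point, within $A$, and let $\sigma$ be the current assignment.

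Fix $i$ and put $h=\mathsf N_\tau(\varphi_i)_\sigma$. This function depends only on the free variables of $g_i$, and $\mathbb E_\sigma[h]=v_i$. The stopping rule for probing gives
$$
\mathrm{Inf}_j(h)\le\tfrac34\tau^2c_j+\tfrac14\tau^2\le\tau^2c_j^2 .
$$
Applying Lemma 1 to $T_0$ restricted to $\sigma$, we obtain
$$
v_i\,\mathbb P_\sigma[G_i]\le\mathbb E_\sigma[\mathbf 1_{G_i}h]+\sqrt2\,\tau\,\mathbb E_\sigma[C_i]. \tag{4}
$$

Let $x'$ be obtained from $x$ by resampling each free variable of $g_i$ with probability $\tau$. Then $h(x)=\mathbb E[\varphi_i(x')\mid x]$, and $x'$ has the same conditional law as $x$.

Unless a variable queried by $T_0$ on $x$ is resampled, the two inputs reach the same leaf, and $G_i$ holds for both or for neither. Since costs are at least $1$, such a resampling has probability at most $\tau\mathbb E_\sigma[C_i]$. As $0\le\varphi_i\le1$, it follows that
$$
\mathbb E_\sigma[\mathbf 1_{G_i}h]\le\mathbb E_\sigma[\mathbf 1_{G_i}\varphi_i]+\tau\,\mathbb E_\sigma[C_i]. \tag{5}
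$$

We combine (4) and (5), average over the probing histories in $A$, and drop $\mathbf 1_A$ from the nonnegative right-hand side. This gives
$$
\begin{aligned}
\mathbb E[\mathbf 1_A\mathbf 1_{G_i}v_i\mid H]
&\le\mathbb E[\mathbf 1_{G_i}\varphi_i\mid H]+3\tau\,\mathbb E[C_i\mid H]\\
&\le\Big(\frac\Lambda s+3\tau\Big)\mathbb E[C_i\mid H].
\end{aligned}\tag{6}
$$
The second line uses $\varphi_i(x)\le\mathbb E[Z_i\mid x]/s$ and the induction hypothesis for $(g_i,\sigma_0,T_0)$.

If the round escalates with accurate estimates, every group has true weight greater than $\frac3{16}-\frac1{16}=\frac18$. If $G$ also holds, then (3) implies $\mathbf 1_A\sum_i\mathbf 1_{G_i}v_i>\frac18$. Markov's inequality, with (6) and (3), now gives
$$
\mathbb P[G\text{ and escalation}\mid H]\le\zeta+8\kappa\Big(\frac\Lambda s+3\tau\Big)\mathbb E[C\mid H].
$$
Multiplying by $s$, and using $s<n$ and $s\tau=a$, proves the lemma. ∎

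### B.3 Completing the Induction

Let $S$ be the final value of $a/\tau$. It starts at $2a$, and an escalation at parameter $s$ increases it by $s$. Summing Lemma 5 over the at most $N$ rounds gives
$$
\mathbb E[\mathbf 1_GS]\le2a+N+8\kappa N(\Lambda+3a)\,\mathbb E[C]. \tag{7}
$$

Let $E$ be the event that all $N$ rounds end in a retry or an escalation, and write $N=8L$. There are at most $L$ escalations, because $L$ escalations make $s\ge2^L\ge n$. Thus $E$ requires at least $7L$ retries.

By Lemma 4, the number of retries is stochastically dominated by $\mathrm{Bin}(8L,1/2)$. Hoeffding's inequality [14] gives
$$
\mathbb P[E]\le\exp\!\Big(-\frac{2(3L)^2}{8L}\Big)\le\frac1n .
$$

The total cost of any run is at most $n(n+1)\le n^3$, so $Z\le n$ on $G$. Outside $E$, there are two cases:

- The search stops within the loop. Each round costs at most $2S^3$, so the total is at most $2NS^3$.
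- The search leaves the loop with $S\ge n$. The total is then at most $n^3\le S^3$.

It follows that
$$
\mathbb E[\mathbf 1_GZ]\le1+(2N)^{1/3}\,\mathbb E[\mathbf 1_GS].
$$
By (2) and $\Lambda\ge a\ge1$, the right-hand side of (7) is at most $35\kappa N\Lambda\,\mathbb E[C]$. Since $(2N)^{1/3}\le N$, we conclude that
$$
\mathbb E[\mathbf 1_GZ]\le36\kappa N^2\Lambda\,\mathbb E[C],
$$
which is (1).

### B.4 Running Time

Simulating $\mathrm{Search}_{\ell-1}(g_i,\sigma_0)$ on a chosen input $y$ gives an unbiased estimate of $\varphi_i(y)$ in $[0,1]$. Drawing $y$ from the product distribution given $\sigma$ then estimates $v_i$. Applying noise to $y$ before the simulation estimates $h(y)$, where $h=\mathsf N_\tau(\varphi_i)_\sigma$.

To estimate an influence, draw $y$ and $y^{(j)}$, and form two conditionally independent unbiased estimates $D_1,D_2\in[-1,1]$ of $h(y)-h(y^{(j)})$. Then
$$
\mathbb E[D_1D_2/2]=\mathrm{Inf}_j(h).
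$$

A round needs $O(Rn^2)$ estimates. Their tolerances are inverse polynomial in $n$, since $\tau=a/s>1/n$ and $R=O(n)$. Hoeffding's inequality and a union bound show that polynomially many simulations achieve failure probability $\zeta$. Cube roots need only be computed to a small fraction of the tolerance.

Hence each level makes $n^{O(1)}$ calls to the preceding level, with an absolute constant in the exponent. This proves the time bound. ∎

## Appendix C: Proofs of the Evaluation Guarantees

Let $T^*$ be an optimal decision tree, and let $C^*$ be its random cost.

### C.1 Proof of Corollary 1

Take $\ell=\lceil2/\epsilon\rceil$ and $m=\lceil n^{1/\ell}\rceil$. Alternate the queries of $\mathrm{Search}_\ell(f,\emptyset)$ and $\mathrm{Search}_\ell(1-f,\emptyset)$ until $f$ or $1-f$ is certified.

The total number $Q$ of queries is at most twice the cost of the search whose goal is true. Applying Theorem 1 with $T=T^*$ to both goals gives
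$$
\mathbb E[Q^{1/3}]\le2^{1/3}\cdot2\Lambda_\ell\,\mathrm{OPT}\le3\Lambda_\ell\,\mathrm{OPT}.
$$
By Markov's inequality, $Q\le(3\Lambda_\ell\,\mathrm{OPT}/\gamma)^3$ with probability at least $1-\gamma$. Finally,
$$
\Lambda_\ell^3=O(n^{1/\ell}\log^{6\ell}n)=O(n^\epsilon). \qquad\blacksquare
$$

### C.2 Proof of Theorem 2

Number the phases $t=0,1,\dots$, and let $u_t=2^tc_{\min}/n$. Once $u_t$ reaches the largest cost, every variable is read. The algorithm therefore evaluates $f$ within a number of phases that is polynomial in the input length.

**Cost of a phase.** Step 1 costs at most $nu_t$. Neither search can query a variable with $c'_j=n+1$, because its limit is $n$. Each search thus has true cost at most $nu_t$, and the phase costs at most $3nu_t$.

**Progress in a phase.** Put $K=n^{1/3}/(8\Lambda_\ell)$. Let $q_t$ be the probability that neither $f$ nor $1-f$ is certified after phase $t$, and set $q_{-1}=1$.

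Condition on the history after step 1 of phase $t$. The costs $c'$ satisfy Assumption 2. Let $T$ be $T^*$ halted before its true cost exceeds $Ku_t$, and then restricted to $\sigma$. Its $c'$-cost is at most $K$.

If $C^*\le Ku_t$, then $\sigma$ and the answers of $T$ certify one of the two goals. If the phase nevertheless fails, the search for that goal would have cost more than $n$ without its limit, so its score exceeds $n^{1/3}$. For each goal, Theorem 1 and Markov's inequality bound the conditional probability of this event by
$$
\Lambda_\ell K/n^{1/3}=1/8.
$$
Therefore
$$
q_t\le\mathbb P[C^*>Ku_t]+\tfrac14q_{t-1}. \tag{8}
$$

**Summing the phases.** Let $W=\sum_{t\ge0}u_tq_{t-1}$, which is finite. Since the $u_t$ double,
$$
\sum_tu_t\,\mathbf 1\{C^*>Ku_t\}\le 2C^*/K.
$$
Together with (8), this gives
$$
W=u_0+2\sum_{t\ge0}u_tq_t\le u_0+\frac{4\,\mathrm{OPT}}K+\frac W2 .
$$
Hence $W\le2u_0+8\,\mathrm{OPT}/K$, and the expected cost is at most
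$$
3nW\le6c_{\min}+192\,\Lambda_\ell\,n^{2/3}\,\mathrm{OPT}\le198\,\Lambda_\ell\,n^{2/3}\,\mathrm{OPT}.
$$
The last step uses $c_{\min}\le\mathrm{OPT}$, which holds because $f$ is non-constant.

For $\ell=\lceil1/\epsilon\rceil$, we have $\Lambda_\ell=O(n^{\epsilon/3}\log^{2\ell}n)=O(n^\epsilon)$. The running time is polynomial by Theorem 1. ∎

## Appendix D: Proofs of the Auxiliary Results

**Proof of Lemma 1.** This is the hybrid argument of [20]. Let $x,y$ be independent inputs, and let $j_1,\dots,j_d$ be the queries of $T$ on $x$. Obtain $z^t$ from $x$ by replacing coordinates $j_1,\dots,j_t$ with those of $y$.

Given the leaf reached by $x$, the input $z^d$ has the original product law. Thus
$$
\mathrm{Cov}(\mathbf 1_G,h)=\mathbb E\big[\mathbf 1_G\,(h(z^0)-h(z^d))\big].
$$
Given the first $t-1$ answers, with next query $j_t=j$, the pair $(z^{t-1},z^t)$ has the law of $(x,x^{(j)})$. The conditional mean of $|h(z^{t-1})-h(z^t)|$ is therefore at most $\sqrt{2\,\mathrm{Inf}_j(h)}$. Summing over $t$ proves the claim. ∎

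**Proof of Lemma 2.** Expand $\psi=\varphi_\sigma$ in the orthonormal product basis of the free variables [15, 19]. The operator $\mathsf N_\tau$ multiplies the coefficient $\hat\psi(U)$ by $(1-\tau)^{|U|}$, and $\mathrm{Inf}_j(h)=\sum_{U\ni j}\hat h(U)^2$. Averaging over the value of $x_j$ gives
$$
\Phi(\sigma)=\sum_U(1-\tau)^{2|U|}\hat\psi(U)^2,\qquad
\mathbb E_\sigma[\Phi(\sigma')]=\sum_U(1-\tau)^{2|U\setminus\{j\}|}\hat\psi(U)^2 .
$$
The difference equals $\big((1-\tau)^{-2}-1\big)\mathrm{Inf}_j(\mathsf N_\tau\psi)$, and $(1-\tau)^{-2}-1\ge2\tau$. ∎
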